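# FIR Policies for LQR with Domain Randomization: The Worst-Case Price of Memory $H$ Is $1/H$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite impulse response (FIR) policies of growing order $H$ have been proposed for the linear quadratic regulator (LQR) with domain randomization. We determine, up to logarithmic factors, how slowly their optimal cost can converge as $H$ grows. First, we give an explicit family of two-state systems on which the best cost of order $H$ exceeds its infinite-memory limit by $(c_\star+o(1))/H$, with $c_\star>0$ in closed form. On this family, every FIR policy within $\epsilon$ of the limit has gain norm $\exp(\Omega(\epsilon^{-1/2}))$. Policy gradient with bounded stepsizes and sufficient decrease therefore needs $\exp(\Omega(\epsilon^{-1/2}))$ iterations, however its memory is enlarged. Second, for every finite family that some FIR policy stabilizes, in any dimension and at any heterogeneity, there are policies of order $H$ with excess cost $O(H^{-1}\log^{5/2}H)$ and gain norm $e^{O(\sqrt H)}$.

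## I. Introduction

Domain randomization (DR) trains a single controller on many simulated systems. Fujinami et al. [1] studied its LQR version over FIR policies. For a fixed order $H$, they proved that policy gradient (PG) from a suitable initial gain reaches accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. Their proof requires heterogeneity below a threshold that vanishes as $H\to\infty$. They also proposed a curriculum that increases $H$ until performance is satisfactory.

This leaves open how much memory the curriculum needs, and how the iteration count must grow with it. Truncations of a stable rational controller converge geometrically, so one might expect $H=O(\log(1/\epsilon))$ to suffice. We show that the worst case is $1/\epsilon$ up to logarithms, and that near-optimal gains can be exponentially large.

### A. Related Work

*a) Domain randomized LQR.* Convergence results for static gains cover PG [2], stochastic PG [3], policy iteration [4] and federated methods [5]. Zeng et al. [6] show that memory enlarges the set of simultaneously stabilizable systems. These results give no rate in $H$ for the optimal cost.

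*b) Finite memory.* Geometric rates are known for FIR closed-loop responses [7] and, under filter stability, for windows containing past inputs as well as outputs [8]. The class of [1] omits past inputs, which is what our example exploits. Wang and Dong [9] find a loss of order $1/n$ at controller order $n$ for a different quantity, the stabilizability threshold of the Belgian chocolate plant.

*c) Stable controllers.* FIR controllers are stable, and stabilization by stable controllers is a problem about zero-free functions [10]. The closest earlier work is that of Ganesh and Pearson [11] on $\mathcal H_2$ optimization over stable controllers. We credit to this line of work the passage to logarithms and the observation that optima can be irrational. We know of no earlier sharp rate for approaching such an optimum by FIR controllers. The fixed-point map in Section IV is of the type used for subordination in free probability [12]. Classical facts about analytic functions are taken from [13].

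### B. Contribution

- We construct a family on which the excess cost of order $H$ is $c_\star/H+O(H^{-3/2}\log H)$. Its heterogeneity can be arbitrarily small if the individual LQR costs are allowed to grow.
- On this family, we prove an exponential lower bound for PG with bounded stepsizes and sufficient decrease. We also show that a first-order controller beats FIR policies of every order.
- We prove that no finite FIR-stabilizable family is worse, up to logarithmic factors in the memory and in the logarithm of the gain.

## II. Problem Formulation

We use the setting of [1]. The sampled systems are
$$x_{t+1}=A^ix_t+B^iu_t+w_t,\qquad i=1,\dots,M,$$
with $x_t\in\mathbb R^d$, i.i.d. noise $w_t\sim\mathcal N(0,I)$, and stage cost $x^\top Qx+u^\top u$, where $Q\succeq I$. An FIR policy of order $H$ is $u_t=\sum_{h<H}K_hx_{t-h}$. We identify its gain with the polynomial $K(z)=\sum_hK_hz^h$ and write $\|K\|_F^2=\sum_h\|K_h\|_F^2$.

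Let $\int$ denote the mean over $z=e^{i\omega}$, $\omega\in[-\pi,\pi]$, and put
$$X_i=(I-zA^i-zB^iK(z))^{-1},\qquad \Phi_i=\begin{bmatrix}Q^{1/2}\\ zK(z)\end{bmatrix}X_i .$$
The gain stabilizes system $i$ exactly when $\det X_i^{-1}$ has no zero in $|z|\le1$. Its average cost is then $J^i(K)=\int\|\Phi_i\|_F^2$, and otherwise it is infinite. Define
$$J_{SA}(K)=\frac1M\sum_iJ^i(K),\qquad J_H^\star=\inf_{K\text{ of order }H}J_{SA}(K),\qquad J_\infty^\star=\lim_{H\to\infty}J_H^\star .$$
When $J_H^\star$ is finite, it is attained at a stationary point by coercivity [1, Lemma III.1]. The positive constants $c,C$, and those in $O(\cdot)$, depend only on the sampled systems and $Q$ unless stated otherwise.

**Example 1.** Let $Q=I$, $r\in(1/2,1)$, and
$$A^i=\begin{bmatrix}2&\theta_i\\0&r\end{bmatrix},\qquad B^i=\begin{bmatrix}1\\0\end{bmatrix}.$$
An unstable mode is driven by a slow disturbance through an uncertain coefficient. Let $\bar\theta$ be the mean of $\theta_1,\dots,\theta_M$, and let $v=\frac1M\sum_i(\theta_i-\bar\theta)^2>0$. Define $\kappa\in(0,r)$ by $\kappa+1/\kappa=(1+r^2+v)/r$, and set
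$$\nu=3+\sqrt5,\qquad \lambda=\frac2\nu,\qquad \Gamma=\frac{\nu r}{\kappa},\qquad \beta=\frac{(r-\kappa)(2r-1)}{(1-r)(\nu-2r)} .$$
The static gain $[-2\ \ 0]$ stabilizes all these systems, so simultaneous stabilization is not the obstacle.

## III. Lower Bounds on Memory, Gain and Iterations

**Assumption 1.** The samples are those of Example 1, and $\beta>1$.

**Theorem 1 (Price of finite memory).** *Suppose Assumption 1 holds, and let $c_\star=\Gamma\beta^{1-r}\log^2\beta$.*

*(a) As $H\to\infty$,*
$$J_H^\star-J_\infty^\star=\frac{c_\star}{H}+O\!\left(\frac{\log H}{H^{3/2}}\right).$$

*(b) For all small $\epsilon>0$, every FIR gain of any order with $J_{SA}(K)\le J_\infty^\star+\epsilon$ satisfies $\|K\|_F\ge e^{c/\sqrt\epsilon}$. Some such gain satisfies $\|K\|_F\le e^{C/\sqrt\epsilon}$.*

*(c) A controller $u_t=qu_{t-1}+K_0x_t+K_1x_{t-1}$ with $q=r+\beta(1-r)>1$ stabilizes all samples and has cost strictly below $J_\infty^\star$.*

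By (a), a curriculum that aims to come within $\epsilon$ of $J_\infty^\star$ must reach order $(1-o(1))c_\star/\epsilon$, even if it solves every stage exactly. Part (b) limits the optimizer.

**Corollary 1 (Iteration lower bound).** *Suppose Assumption 1 holds. Run $K^{(n+1)}=K^{(n)}-\alpha_n\nabla J_{SA}(K^{(n)})$ from a gain of finite cost $\zeta_0$. The memory may be enlarged at any time by padding with zeros. Suppose that $0<\alpha_n\le\bar\alpha$ and*
$$J_{SA}(K^{(n+1)})\le J_{SA}(K^{(n)})-\tfrac{\alpha_n}{2}\|\nabla J_{SA}(K^{(n)})\|_F^2 .\tag{1}$$
*If $J_{SA}(K^{(N)})\le J_\infty^\star+\epsilon$ with $\epsilon$ small, then*
$$N\ge\frac{\big(e^{c/\sqrt\epsilon}-\|K^{(0)}\|_F\big)_+^2}{2\bar\alpha\zeta_0}.$$
*In particular, fix a static stabilizing initial gain and run PG at order $H$ with the stepsize $1/L$ of [1], where $L$ bounds the Hessian on the initial sublevel set. For large $H$, reaching $J_H^\star+1/H$ takes at least $e^{c\sqrt H}$ iterations.*

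**Remark 1 (Relation to [1]).** For large $H$, the example violates the heterogeneity assumption of [1], as does every fixed family of distinct systems. Any extension of their bound $N\le C_H/\epsilon$ that covers the example must have $C_H\ge e^{c\sqrt H}$.

**Remark 2 (Small heterogeneity).** Take two samples $\theta=\pm5(1-r)$ and let $r\to1$. Then $\beta\to(\sqrt{26}-1)/(1+\sqrt5)>1$. The individual optimal costs lie between $1/(1-r^2)$ and $5+(1+\theta^2)/(1-r^2)$. Assumption 1 thus holds at heterogeneity asymptotic to $5/\bar J_\star$, where $\bar J_\star$ is the largest individual optimal cost.

**Remark 3 (The DR objective).** Only the mean and variance of $\theta$ enter the proof. The results therefore also hold for the population objective of any distribution with finite variance and $\beta>1$.

The mechanism is as follows. Under FIR feedback, the closed-loop response of the first state is the reciprocal of a polynomial, so it has no zeros. The controller in (c) places a zero inside the unit disc. A good FIR policy imitates that zero by making the response exponentially small on a short arc.

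### A. Reformulated Objective

Write $K=[k_1\ \ k_2]$ and $p=1-2z-zk_1$. The gain is stabilizing exactly when $p$ has no zero in $|z|\le1$. Set
$$m=(1-r)\log\beta>0,\qquad f=e^m\frac{|1-z|^2}{|1-rz|^2},\qquad g=m+\log\frac{|(1-z)p|^2}{|(1-\lambda z)(1-\kappa z)|^2}.$$
Since $p(0)=1$, every stabilizing gain has $\int g=m$. With $f_0=e^m/(1-r)^2$, we have
$$c\,\omega^2\le f\le f_0\,\omega^2,\qquad c_\star=\Gamma f_0m^2 .$$

Let $V(K)$ be the cost due to the second noise coordinate in the system with $\theta=\bar\theta$. Let $V_\star$ be the optimal deterministic LQR cost of that system from the state $(0,1)^\top$, so that $V(K)\ge V_\star$. Finally, let $\Psi(t)=e^{-t}-1+t\ge0$.

**Lemma 1 (Exact excess cost).** *Let*
$$\mu=\frac{2(1-r)e^m}{r(1+r)},\qquad F_\star=\frac{2e^m}{r(1+r)},\qquad J_0=V_\star+\frac{v}{1-r^2}-1+\Gamma F_\star .$$
*Every stabilizing FIR gain satisfies*
$$J_{SA}(K)-J_0=V(K)-V_\star+\Gamma\int f\,\Psi(g)+\Gamma\mu\,\Psi\Big(-\frac1\mu\int fg\Big).\tag{2}$$
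*There is a real number $b$ such that $V(K)=V_\star$ whenever $\bar\theta+k_2=b\,p/(1-\lambda z)$.*

*Proof.* See Appendix A. ∎

To make (2) small, the mass $m$ of $g$ must concentrate near $\omega=0$, where $f$ vanishes. The next two lemmas limit this concentration.

### B. Limits on Concentration

For $0\le y\le1$, minimizing over $t$ and using $\log(1-y)\le-y$ gives $\Psi(t)\ge yt-y^2$. Hence, for every function $\eta$ with $0\le\eta\le f$,
$$\int f\,\Psi(g)\ge\int\eta g-\int\frac{\eta^2}{f}.\tag{3}$$

**Lemma 2 (Memory).** *Uniformly over stabilizing gains of order $H$,*
$$\int f\Psi(g)\ge\frac{f_0m^2}{H}-O(H^{-3/2}).$$

*Proof.* See Appendix B, which constructs a suitable $\eta$. ∎

**Lemma 3 (Gain).** *For small $\epsilon$, a stabilizing FIR gain with $\Gamma\int f\Psi(g)\le\epsilon$ has $\|K\|_F\ge e^{c/\sqrt\epsilon}$.*

*Proof.* Take $\eta=\min(f,\tau)$ with $\tau=2\epsilon/(m\Gamma)$. Both $\int\eta^2/f$ and $\int(\tau-f)_+$ are $O(\tau^{3/2})$. Put $Z=\int e^g$, so that $1\le Z\le C(1+\|K\|_F^2)$.

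The inequality $\log t\le t$ gives $g\le\log(Z/\sqrt\tau)+\sqrt\tau\,e^g/Z$. Since $\eta=\tau-(\tau-f)_+$, inequality (3) yields
$$\frac{m\tau}{2}\ge m\tau-C\tau^{3/2}\Big(1+\log\frac{Z}{\sqrt\tau}\Big).$$
Thus $\log Z\ge c/\sqrt\tau$ for small $\tau$. ∎

**Lemma 4 (Attainment).** *For large $H$, there is a stabilizing gain of order $H$ with $\|K\|_F\le e^{C\sqrt H}$ and*
$$J_{SA}(K)\le J_0+\frac{c_\star}{H}+O(H^{-3/2}\log H).$$

*Proof.* See Appendix C. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Lemmas 1, 2 and 4 give $J_\infty^\star=J_0$ and part (a). Lemmas 1, 3 and 4 give part (b).

For (c), choose
$$p=\frac{(1-\lambda z)(1-\kappa z)}{1-qz},\qquad k_1=\frac{1-2z-p}{z},\qquad k_2=\frac{b(1-\kappa z)}{1-qz}-\bar\theta .$$
Both $k_1$ and $k_2$ are polynomials of degree at most one divided by $1-qz$, so the controller has the stated form. For every sample, the closed-loop characteristic polynomial in $z$ is $(1-\lambda z)(1-\kappa z)(1-rz)$. The loop is therefore internally stable.

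Formula (6) of Appendix A applies, with $V=V_\star$ and $Y=(1-qz)/(1-rz)$. It gives
$$F(Y)=1+\frac{2\beta(1-r)}{r}-\frac{\beta^2(1-r)}{1+r}.$$
As a function of $\beta$, the difference $F_\star-F(Y)$ vanishes at $\beta=1$. Its derivative is
$$\frac{2(1-r)}{r(1+r)}\big(\beta^{-r}+r\beta-1-r\big),$$
which is positive for $\beta>1$. Hence the cost is below $J_0$. ∎

*Proof of Corollary 1.* Summing (1) and applying Cauchy–Schwarz gives
$$\|K^{(N)}-K^{(0)}\|_F^2\le\Big(\sum_n\alpha_n\Big)\Big(\sum_n\alpha_n\|\nabla J_{SA}(K^{(n)})\|_F^2\Big)\le2\bar\alpha\zeta_0N .$$
Theorem 1(b) gives the first claim.

The stepsize $1/L$ satisfies (1) by the descent lemma. By (5) in Appendix A, $J_{SA}$ is quadratic in the constant coefficient of $k_2$, with second derivative at least $2\int|(1-rz)p|^{-2}\ge2$. Thus $1/L\le1/2$. For large $H$, part (a) gives $J_H^\star+1/H\le J_\infty^\star+(c_\star+2)/H$, and the second claim follows. ∎

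## IV. An Upper Bound for Every Family

We now show that Example 1 is essentially the worst case.

**Theorem 2 (Sufficient memory and gain).** *Suppose that some FIR policy stabilizes all $M$ systems. For all large $H$, there is a stabilizing gain $\hat K$ of order $H$ with*
$$J_{SA}(\hat K)\le J_\infty^\star+C\,\frac{\log^{5/2}H}{H},\qquad \|\hat K\|_F\le e^{C\sqrt H}.$$

The gains of long optimal policies may be huge, so direct truncation is not safe. We first compose the controller with a map that pulls the unit circle inward most strongly where the controller is large.

Fix an order $H_0$ at which stabilization is possible. Let $K$ be a minimizer at any order $H'\ge H_0$, and put $G=zK$. All constants below are independent of $H'$.

**Lemma 5 (Uniform bounds on minimizers).** *For $|w|<1$,*
$$\|\Phi_i(w)\|_F^2\le C\log\frac{e}{1-|w|},\qquad \|G(w)\|\le e^{\operatorname{Re}U(w)} .$$
*Here $U(w)=\int\frac{z+w}{z-w}\,u_0(z)$ for a continuous function $u_0\ge0$, even in $\omega$, with $U(0)=\int u_0\le C$.*

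**Lemma 6 (Local dilation).** *For large $H$, there is a function $\psi$, analytic near the closed unit disc, with real coefficients and $\psi(0)=0$, such that on that disc:*

*(a) $|\psi|\le e^{-1/H}$ and $\|G\circ\psi\|\le e^{C\sqrt H}$;*

*(b) $|\psi(z)-z|\le CH^{-1/2}$ and $\int|\psi(z)-z|\le C\log H/H$;*

*(c) the Taylor polynomial $\hat G$ of degree $H$ of $G\circ\psi$ satisfies $\|\hat G-G\circ\psi\|\le CH^{-2}$.*

Both lemmas are proved in Appendix D.

*Proof of Theorem 2.* Choose $H'$ with $J_{H'}^\star\le J_\infty^\star+1/H$, and set $\hat K=\hat G/z$. This is a real gain of order $H$, and Lemma 6(a),(c) bound its norm. Put
$$E=\hat G-G\circ\psi,\qquad \Delta_i=(z-\psi)A^i+B^iE .$$
Then
$$I-zA^i-B^i\hat G=\big(I-\Delta_i\,(X_i\circ\psi)\big)(X_i\circ\psi)^{-1}.$$

By Lemmas 5 and 6(a), on the closed disc,
$$\|X_i\circ\psi\|\le\|\Phi_i\circ\psi\|_F\le\bar\Phi:=C\sqrt{\log H}.$$
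Also $\|\Delta_i\|\le CH^{-1/2}$, so $\bar\Phi\|\Delta_i\|\le1/2$ for large $H$. Hence $\hat K$ is stabilizing, and its closed-loop map obeys
$$\|\hat\Phi_i\|_F\le\big(\|\Phi_i\circ\psi\|_F+\bar\Phi\|E\|\big)\big(1+2\bar\Phi\|\Delta_i\|\big).$$

Littlewood's subordination theorem [13] states that $\int|h\circ\psi|^2\le\int|h|^2$ for $h\in\mathcal H^2$, whenever $\psi$ is an analytic self-map of the disc fixing $0$. Applying it entrywise gives
$$J^i(\hat K)\le J^i(K)+C\bar\Phi^3\int\big(\|\Delta_i\|+\|E\|\big)\le J^i(K)+C\,\frac{\log^{5/2}H}{H}.$$
Averaging over $i$ completes the proof. ∎

## V. Numerical Example

Take $r=0.99$ and two samples $\theta=\pm1$. Then $V_\star=1/(1-r^2)$, $\kappa\approx0.380$ and $\beta\approx18.35$. The formulas above give the following values.

| Policy | Sample average cost |
|---|---|
| Static gain $[-2\ \ 0]$ | $306.5$ |
| Best FIR policy of order $H\to\infty$ | $113.75+(118.8+o(1))/H$ |
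| First-order controller of Theorem 1(c) | $95.1$ |

The static gain is within a factor of $8$ of every $J_H^\star$. It therefore meets the initialization requirement of [1] at every order.

## VI. Discussion

- **Logarithmic gap.** We do not know whether the factor $\log^{5/2}H$ in Theorem 2 can be removed. It is absent for Example 1.
- **Other optimizers.** Theorem 1(b) also makes any method with bounded increments exponentially slow from a fixed initial gain. It does not rule out fast methods with unbounded steps or another parameterization. We do not prove that PG attains the lower bound of Corollary 1.
- **Past inputs.** The experiments of [1] favor FIR policies over other dynamic parameterizations. On our example, feeding back one past input achieves a cost that no amount of state history can match.

## VII. Conclusion

For finite FIR-stabilizable families, the worst-case price of memory $H$ is $1/H$ up to logarithms. Two systems with two states already attain this rate. On them, near-optimal gains are exponentially large, which forces exponentially many iterations of PG with bounded stepsizes and sufficient decrease.

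## Appendix

### A. Proof of Lemma 1

*Averaging.* Up to a delay, the responses of the two states and the input to the first noise coordinate are
$$(1/p,\ 0,\ k_1/p).\tag{4}$$
Their responses to the second noise coordinate are
$$\frac1{1-rz}\Big(\frac{z(\theta+k_2)}{p},\ 1,\ k_2+\frac{zk_1(\theta+k_2)}{p}\Big).\tag{5}$$
Expression (5) is affine in $\theta$, and its slope is (4) multiplied by $z/(1-rz)$. Averaging over the samples gives
$$J_{SA}(K)=V(K)+\int S\,\frac{1+|k_1|^2}{|p|^2},\qquad S=1+\frac{v}{|1-rz|^2}.$$

The first entry of the LQR gain at $\bar\theta$ is the scalar LQR gain $\lambda-2$, because $A^i$ is triangular and the second state is uncontrolled. Write the full gain as $[\lambda-2\ \ \ b-\bar\theta]$. If $(\bar\theta+k_2)/p=b/(1-\lambda z)$, the state responses in (5) equal those of this gain. The dynamics then force the input responses to agree, so $V(K)=V_\star$.

*Factorization.* On the circle,
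$$S=\frac r\kappa\,\frac{|1-\kappa z|^2}{|1-rz|^2},\qquad 1+|1-2z|^2=\nu|1-\lambda z|^2 .$$
For $h$ analytic near the closed disc, $\int Sh=h(0)+v\,h(r)/(1-r^2)$. Substitute $zk_1/p=(1-2z)/p-1$, expand the square, and use $v=(1-\kappa r)(r-\kappa)/\kappa$. This gives
$$J_{SA}(K)=V(K)+\frac{v}{1-r^2}-1+\Gamma F(Y),\tag{6}$$
where
$$Y=\frac{(1-\lambda z)(1-\kappa z)}{(1-rz)\,p},\qquad F(Y)=\int|Y|^2+\frac{2\beta(1-r)}{r}\,Y(r).$$
So far the argument applies to any internally stabilizing rational controller.

*Zero-free responses.* For an FIR gain, $Y$ has no zeros in the closed disc, $Y(0)=1$, and $|Y|^2=fe^{-g}$. The Poisson kernel at $r$ is
$$P_r=\frac{1-r^2}{|1-rz|^2}=\frac{1+r}{1-r}\,(1-re^{-m}f).$$
Using $\int P_r\log f=m-2\log(1+r)$ and $\int g=m$, we obtain
$$\log Y(r)=\frac12\int P_r(\log f-g)=-r\log\beta-\log(1+r)+\frac1\mu\int fg .$$
Therefore
$$F(Y)=\int fe^{-g}+\mu\exp\Big(\frac1\mu\int fg\Big).$$
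Write both exponentials in terms of $\Psi$. The terms linear in $g$ cancel, and the constant term is $\int f+\mu=F_\star$, since $\int f=2e^m/(1+r)$. This proves (2). ∎

### B. Proof of Lemma 2

*A test function.* Let $0<a<1$ and $s=(1-z)/(1+z)$. With principal branches, define
$$\Theta(z)=\tfrac23\big[(s^2+a^2)^{3/2}-s^3\big]-a^2s .$$
This function is analytic in the disc and has real coefficients. It is $C^1$ on the closed disc, because it equals $a^4/(4s)+O(s^{-3})$ as $s\to\infty$.

On the circle, $s=-i\xi$ with $\xi=\tan(\omega/2)$, and $\operatorname{Re}\Theta=\frac23(a^2-\xi^2)_+^{3/2}$. Hence $\operatorname{Re}\Theta\ge0$ on the closed disc. Taylor expansion in $a$ gives $\Theta(0)\le a^4/4$, and shows that $\Theta(\lambda)$ and $\Theta(\kappa)$ are $O(a^4)$.

Since $z\Theta'(z)=\frac12(1-s^2)(\sqrt{s^2+a^2}-s)^2$, the function $\chi=\operatorname{Re}(z\Theta')$ on the circle is
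$$\chi=\begin{cases}(1+\xi^2)(a^2/2-\xi^2),&|\xi|\le a,\\[2pt] -\frac12(1+\xi^2)\big(|\xi|-\sqrt{\xi^2-a^2}\big)^2,&|\xi|>a.\end{cases}$$
In the second case $|\xi|-\sqrt{\xi^2-a^2}\le a^2/|\xi|\le a$. In both cases it follows that
$$0\le a^2/2-\chi\le(1+a^2)\min(\xi^2,a^2).\tag{7}$$

*Using the degree.* We have $\int\chi=0$. For $|\zeta|\le1$, Parseval's identity gives
$$\int\chi\log|1-\zeta z|^2=\Theta(0)-\operatorname{Re}\Theta(\zeta)\le a^4/4 .$$
The polynomial $(1-z)p$ is a product of at most $H+1$ such factors $1-\zeta z$. The two denominator factors in $g$ contribute $O(a^4)$. Consequently
$$\int\chi g\le Ha^4/4+O(a^4).\tag{8}$$

*Conclusion.* In terms of $\xi$,
$$f=\frac{4e^m\xi^2}{(1-r)^2+(1+r)^2\xi^2}\ge\frac{4e^m\min(\xi^2,a^2)}{(1-r)^2+4a^2}.$$
Set $\eta=C_a(a^2/2-\chi)$, where
$$C_a=\frac{4e^m}{(1+a^2)\big((1-r)^2+4a^2\big)}=4f_0+O(a^2).$$
By (7), $0\le\eta\le f$ and $\eta\le C\min(\omega^2,a^2)$, so $\int\eta^2/f=O(a^3)$. Combining (3), (8) and $\int g=m$ gives
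$$\int f\Psi(g)\ge C_a\Big(\frac{ma^2}{2}-\frac{Ha^4}{4}\Big)-O(a^3).$$
Take $a^2=m/H$. ∎

### C. Proof of Lemma 4

Let $j=\lceil\sqrt H\rceil$, $n=H-j$, and $0\le\delta\le3\sqrt{m/H}$. With $\mathsf T_n$ the Chebyshev polynomial, define
$$T_1=1-\Big(\frac{\sin(j\omega/2)}{j\sin(\omega/2)}\Big)^2,\qquad T_2=1+H^{-2}\,\mathsf T_n\Big(\frac{\cos(\omega/2)}{\cos(\delta/2)}\Big)^2 .$$
These are even trigonometric polynomials of degrees $j-1$ and $n$. Put $g_1=\log T_1\le0$ and $g_2=\log T_2\ge0$.

*The first factor.* We have
$$T_1=\frac{2}{j^2}\sum_{k=1}^{j-1}(j-k)(1-\cos k\omega).$$
Thus $T_1\le j^2|1-z|^2$, and $T_1\ge c(j\omega)^2$ for $|\omega|\le\pi/j$. For $|\omega|\ge\pi/j$, we have $1-T_1\le\min\{1/2,\ \pi^2/(j\omega)^2\}$.

Hence $t=1/T_1-1$ satisfies $0\le t\le C/(j\omega)^2$. Since $|g_1|=\log(1+t)$ and $\Psi(g_1)\le\min(t,t^2)$,
$$\int|g_1|=O(H^{-1/2}),\qquad\int\omega^2|g_1|=O(H^{-1}),\qquad\int\omega^2\Psi(g_1)=O(H^{-3/2}).\tag{9}$$

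*The second factor.* For $|\omega|\ge\delta$, we have $g_2\le H^{-2}$. For $|\omega|\le\delta$, the argument of $\mathsf T_n$ is $\cosh y$ with $2y=\sqrt{\delta^2-\omega^2}\,(1+O(\delta^2))$. As $\mathsf T_n(\cosh y)=\cosh ny$, on this interval
$$g_2=n\sqrt{\delta^2-\omega^2}+O(\log H).$$
Integration gives
$$\int g_2=\frac{n\delta^2}{4}+O\Big(\frac{\log H}{\sqrt H}\Big),\qquad\int\omega^2g_2=\frac{n\delta^4}{16}+O\Big(\frac{\log H}{H^{3/2}}\Big).$$
By continuity, for large $H$ we can choose $\delta$ so that $\int(g_1+g_2)=m$. Then
$$\int\omega^2g_2=\frac{m^2}{H}+O(H^{-3/2}\log H).\tag{10}$$

*The policy.* The function $T_1T_2/|1-z|^2$ is a strictly positive even trigonometric polynomial of degree at most $H-2$. By the Fejér–Riesz theorem, it equals $e^m|p_1|^2$ for a real polynomial $p_1$ of the same degree, with no zeros in the closed disc and $p_1(0)>0$. Its logarithm has mean $m$, so $p_1(0)=1$. Set
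$$p=(1-\lambda z)(1-\kappa z)p_1,\qquad k_1=\frac{1-2z-p}{z},\qquad k_2=b(1-\kappa z)p_1-\bar\theta .$$
This is a stabilizing gain of order $H$, with $V(K)=V_\star$ and $g=g_1+g_2$. Its norm is at most $e^{C\sqrt H}$, because $|p_1|^2\le j^2T_2$.

Since $\Psi'\le1$, we have $\Psi(g)\le\Psi(g_1)+g_2$. By (9), (10) and $f\le f_0\omega^2$,
$$\int f\Psi(g)\le\frac{f_0m^2}{H}+O(H^{-3/2}\log H),\qquad\int fg=O(1/H).$$
The last term of (2) is therefore $O(H^{-2})$, and the lemma follows. ∎

### D. Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Each $J^i(K)$ is at most $MJ_{H_0}^\star$. Vary $G$ in the direction $zG'$, which preserves its degree bound and the condition $G(0)=0$. The corresponding derivatives are
$$\dot X_i=zX_i'-zX_iA^iX_i,\qquad \dot\Phi_i=z\Phi_i'-z\Phi_iA^iX_i .$$
Write $\Phi_i=\sum_k\Phi_{i,k}z^k$. Stationarity of $K$ and the bound $\|X_i\|\le\|\Phi_i\|_F$ give
$$\sum_{i,k}k\|\Phi_{i,k}\|_F^2\le\sum_i\|A^i\|\int\|\Phi_i\|_F^3 .$$

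Let $D=\sum_{i,k}(k+1)\|\Phi_{i,k}\|_F^2$, which is finite by stability. Apply the Hausdorff–Young inequality entrywise, followed by Hölder and Cauchy–Schwarz:
$$\Big(\int\|\Phi_i\|_F^3\Big)^{1/3}\le C\Big(\sum_k\|\Phi_{i,k}\|_F^{3/2}\Big)^{2/3}\le C\Big(\sum_k\sqrt{k+1}\,\|\Phi_{i,k}\|_F^2\Big)^{1/2}\le CD^{1/4}.$$
Thus $D\le C+CD^{3/4}$, so $D\le C$. The first claim follows from
$$\|\Phi_i(w)\|_F^2\le D\sum_k\frac{|w|^{2k}}{k+1}.$$

For the second claim, define on the circle
$$u_0=d\log^+\|\Phi_1\|_F-\log|\det X_1|\ \ge0 .$$
The function $\det X_1$ has no zeros in the closed disc and equals $1$ at the origin. Hence $\int u_0=d\int\log^+\|\Phi_1\|_F\le C$.

Since $G=(GX_1)X_1^{-1}$ and $\|X_1^{-1}\|\le\|X_1\|^{d-1}/|\det X_1|$, we have $\log\|G\|\le u_0$ on the circle. Subharmonicity gives $\log\|G\|\le\operatorname{Re}U$ in the disc. ∎

*Proof of Lemma 6.* Put $\Lambda=4\log H$ and
$$\phi(w)=\exp\Big(-\frac{\Lambda+U(w)}{H}\Big),$$
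so that $|\phi|\le e^{-\Lambda/H}$. For $|z|<e^{\Lambda/H}$, Rouché's theorem shows that $w=z\phi(w)$ has a unique and simple solution $w=\psi(z)$ in the unit disc. The function $\psi$ is analytic, has real coefficients, and satisfies $|\psi(z)|\le|z|e^{-\Lambda/H}$.

(a) Let $|z|\le1$, $w=\psi(z)$ and $u=\operatorname{Re}U(w)$. Cauchy–Schwarz in the integral defining $U$ gives
$$|U(w)|^2\le\frac{4U(0)\,u}{1-|w|^2}.$$
Also $|w|^2\le e^{-2u/H}\le(1+2u/H)^{-1}$, so $u/(1-|w|^2)\le H/2+u$. Together these give $|U\circ\psi|\le C\sqrt H$. Lemma 5 now bounds $G\circ\psi$.

(b) The inequality $|e^{-h}-1|\le|h|$ for $\operatorname{Re}h\ge0$ gives
$$|\psi(z)-z|\le\frac{\Lambda+|U\circ\psi|}{H},$$
which proves the uniform bound. For the integral, let $\Omega=1+U\circ\psi$ and $t=1-1/\log H$. Since $|\arg\Omega|\le\pi/2$,
$$\cos(\pi t/2)\int|\Omega|^t\le\operatorname{Re}\int\Omega^t=\Omega(0)^t\le C .$$
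Moreover, $\cos(\pi t/2)\ge1/\log H$ and $\sup|\Omega|^{1-t}\le C$. Hence $\int|\Omega|\le C\log H$.

(c) Substitute $z=w/\phi(w)$ in Cauchy's formula on a small circle. This gives the Lagrange–Bürmann identity for Taylor coefficients,
$$[z^k]\,G(\psi(z))=[w^k]\;G(w)\,\phi(w)^k\Big(1+\frac{wU'(w)}{H}\Big).$$
For $k\ge H$, Lemma 5 gives $\|G\phi^k\|\le e^{-k\Lambda/H}$ throughout the disc. On $|w|=e^{-1/H}$, we have
$$|U'(w)|\le\frac{2U(0)}{(1-|w|)^2}\le CH^2 .$$
Cauchy's estimate on this circle bounds the $k$th coefficient by $CHe^{-k(\Lambda-1)/H}$. The sum over $k>H$ is at most $CH^2e^{-\Lambda}=CH^{-2}$. ∎
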